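# POLYNOMIAL OPTIMIZATION: THE COST OF COMPLETE BOX REDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Branch-reduce-and-bound methods shrink a box by a monotone rule before dividing it. We ask what it costs to reach a box on which the rule has no further effect when, as in Tuy's robust approach, only the points satisfying the constraints with margin $\varepsilon$ must be kept. For polynomial problems on a box in the nonnegative orthant, we give an algorithm that solves $O(1+D\sqrt{L/\varepsilon})$ linear programs, where $D$ is the total range of the nonlinear variables and $L$ bounds the second derivatives. Simply repeating the rule may take on the order of $1/\varepsilon$ rounds. Under the Strong Exponential Time Hypothesis the exponent $1/2$ cannot be lowered, even for the objective $x_1x_2$ with linear constraints. For this class, deciding whether repeated reduction has a nonempty limit is NP-complete, although all variables are continuous.

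**Key words:** *polynomial global optimization, valid reduction, bound tightening, essential feasibility, monotonic optimization, computational complexity.*

**Mathematics Subject Classification:** *90C26, 90C30, 90C60, 65K05, 68Q17*

## 1 Introduction

Tightening the bounds on the variables is a basic operation in global optimization and constraint programming (see [1], [3], [5], [12]). In Tuy's robust method for polynomial optimization [16], it is applied to the system

$$g_j(x):=u_j(x)-v_j(x)\ge 0\quad (j=0,\dots,m),\qquad x\in[a,b]\subset\mathbb R^n_+ . \tag{Q}$$

Here $u_j,v_j$ are polynomials whose nonconstant terms have nonnegative coefficients. The constraint with $j=0$ compares the objective $v_0=f$ with the incumbent level $u_0=\gamma$. Monotonicity allows a box $[p,q]$ to be replaced by a smaller box $\mathrm{red}[p,q]$, its *valid reduction*, without losing any solution.

In [16] each box is reduced once. The result can usually be reduced again, and the process need not stop. On the other hand, the robust method only guarantees comparison with solutions that are feasible with a margin. Put

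$$X_\varepsilon=\{x\in[a,b]\mid g_j(x)\ge\varepsilon,\ j=0,\dots,m\}.$$

Call a box *irreducible* if it is empty or unchanged by reduction. The two ideas together suggest the following problem.

$(*)$ *Given $\varepsilon>0$, find an irreducible subbox of $[a,b]$ containing $X_\varepsilon$.*

We call such a box a *complete $\varepsilon$-reduction*, and ask what it costs to find one.

The slow convergence of bound propagation has long been known (see Davis [5]). The usual remedy is to stop when progress falls below a threshold, which gives a cost proportional to the reciprocal of that threshold (Lhomme [12]). For linear constraints, Belotti, Cafieri, Lee and Liberti [1] showed that the limit can be found by linear programming. Bordeaux, Katsirelos, Narodytska and Vardi [3] proved NP-completeness when the variables are integers and the bounds are rounded.

For continuous nonlinear constraints, the closest results known to us concern least solutions of monotone polynomial systems. These can be approximated by Newton-type methods [6], [8], which rely on a convexity property that (Q) lacks in general. With many products, approximating such a solution is at least as hard as testing the sign of an arithmetic circuit [8], a problem not known to be NP-hard. Global optimization with a single product is NP-hard [13], [14]. This does not settle our question, because an irreducible box need not contain any feasible point.

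We show that $(*)$ can be solved with $O(\varepsilon^{-1/2})$ linear programs, with an explicit dependence on the other data. The exponent is the same for any number of nonlinear variables. By contrast, partitioning $k$ nonconvex directions for global optimization leads to order $\varepsilon^{-k/2}$ subproblems [17]. Conversely, with one product and otherwise linear constraints, deciding whether the exact limit is nonempty is NP-complete, and the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH).

Section 2 describes repeated reduction and its limit. In Section 3 irreducibility is written as a system of inequalities with a special monotonicity. Section 4 develops a procedure for moving a face of the box, and Section 5 builds the algorithm from it. The hardness results are proved in Section 6. Section 7 treats some extensions, and Section 8 gives examples.

In statements about running time, the data are rational and exponents of monomials are written in unary.

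## 2 Inadequacy of Repeated Reduction

Write $x|_it$ for the vector $x$ with its $i$-th coordinate replaced by $t$. The rule of [16, Lemma 1] is $\mathrm{red}[p,q]=[p',q']$, where

$$p'_i=\min\{t\in[p_i,q_i]\mid u_j(q|_it)\ge v_j(p),\ j=0,\dots,m\},\tag{1}$$

$$q'_i=\max\{t\in[p'_i,q_i]\mid v_j(p'|_it)\le u_j(q),\ j=0,\dots,m\}.\tag{2}$$

If one of these sets is empty, we put $\mathrm{red}[p,q]=\emptyset$. Thus a nonempty box is irreducible exactly when, for all $i,j$,

$$u_j(q|_ip_i)-v_j(p)\ge0,\tag{3}$$

$$u_j(q)-v_j(p|_iq_i)\ge0.\tag{4}$$

In particular, each solution $x$ of (Q) gives an irreducible box $[x,x]$.

Let $B_0$ be the intersection of the boxes obtained from $[a,b]$ by repeated reduction. We call it the *limit box*. The following fact is standard for propagation rules (cf. [1]).

**Proposition 1.** *The limit box is the largest irreducible subbox of $[a,b]$.*

*Proof.* Let $[p^*,q^*]\subset[p,q]$ be nonempty and irreducible. Then

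$$u_j(q|_ip^*_i)\ge u_j(q^*|_ip^*_i)\ge v_j(p^*)\ge v_j(p),$$

so $p'$ exists and $p'\le p^*$. Next,

$$v_j(p'|_iq^*_i)\le v_j(p^*|_iq^*_i)\le u_j(q^*)\le u_j(q),$$

so $q'$ exists and $q'\ge q^*$. Hence every irreducible subbox lies in $B_0$. If $B_0\neq\emptyset$, passing to the limit in the inequalities of (1) and (2) shows that it satisfies (3) and (4). □

Repetition is a slow way to reach an irreducible box. Take $f=0$, $\gamma=1$ and the constraints

$$x_2\ge x_1,\qquad x_1^2\ge x_2^2+\varepsilon,\qquad x\in[0,1]^2.\tag{5}$$

Condition (4) would require $q_1\le q_2<q_1$, so only the empty box is irreducible. One round gives

$$p'=\bigl(\max\{p_1,\sqrt{p_2^2+\varepsilon}\},\ \max\{p_1,p_2\}\bigr),\qquad q'=\bigl(\min\{q_1,q_2\},\ \min\{q_2,\sqrt{q_1^2-\varepsilon}\}\bigr).$$

By induction, after $k\le1/(2\varepsilon)$ rounds the box is still nonempty, with $p_i^2\le k\varepsilon$ and $q_i^2\ge1-k\varepsilon$.

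**Remark 1.** Suppose no variable occurs in both $u_j$ and $v_j$. Then (3) and (4) say that each of the $2n$ faces of the box contains a point satisfying the $j$-th constraint. This is the usual fixed-point condition of feasibility-based bound tightening. The problems in Section 6 have this property, so the hardness results apply to that procedure too.

## 3 Monotonic Reformulation

Represent a box $[p,q]$ by $z=(-p,q)\in\mathbb R^{2n}$, so that inclusion of boxes becomes the componentwise order. The nonempty subboxes of $[a,b]$ form the polytope

$$Z=\{(-p,q)\mid a\le p\le q\le b\}.$$

If $z,z'\in Z$ and $z\le w\le z'$, then $w\in Z$.

List the conditions (3), (4) and $q_i-p_i\ge0$ as $G_r(z)\ge0$, $r\in\mathcal R$. Assign to each a coordinate $\pi(r)$ of $z$, called its *pivot*. The pivot is $-p_i$ for (3), and $q_i$ for the other two conditions. Since $u_j,v_j$ have nonnegative partial derivatives on $[a,b]$,

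$$\partial_kG_r(z)\ge0\qquad(z\in Z,\ k\ne\pi(r)).\tag{6}$$

Consequently, for $z,w\in Z$,

$$z\le w,\quad z_{\pi(r)}=w_{\pi(r)}\quad\Longrightarrow\quad G_r(z)\le G_r(w).\tag{7}$$

Call the $j$-th constraint *nonlinear* if $u_j$ or $v_j$ has a monomial of degree at least two. The variables occurring in such monomials are also called nonlinear. Define

$$D=\sum_{x_i\ \text{nonlinear}}(b_i-a_i),\qquad L=\max_j\sum_{k,l=1}^n\partial_k\partial_l(u_j+v_j)(b).\tag{8}$$

Let $B_\varepsilon$ be the limit box of the system in which $\varepsilon$ is added to $v_j$ in every nonlinear constraint. By Proposition 1,

$$X_\varepsilon\subset B_\varepsilon\subset B_0 .$$

Put $\varepsilon_r=\varepsilon$ if $G_r$ comes from a nonlinear constraint, and $\varepsilon_r=0$ otherwise. When $B_\varepsilon$ is nonempty, its representative $z^\varepsilon$ satisfies

$$G_r(z^\varepsilon)\ge\varepsilon_r\qquad(r\in\mathcal R).\tag{9}$$

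## 4 A Sliding Procedure

If $L>0$, choose a rational $h$ with $\frac12\sqrt{\varepsilon/L}\le h\le\sqrt{\varepsilon/L}$. If $L=0$, take $h=D+1$. For the two coordinates of $z$ belonging to $x_i$, put $h_k=h$ if $x_i$ is nonlinear, and $h_k=b_i-a_i+1$ otherwise.

Given the current box $\bar z\in Z$, define

$$C=\{z\mid \bar z_k-h_k\le z_k\le\bar z_k,\ k=1,\dots,2n\},$$

$$H_r(z)=G_r(\bar z)+\langle\nabla G_r(\bar z),z-\bar z\rangle-\varepsilon_r/2 .$$

The second derivatives of $u_j,v_j$ on $[a,b]$ are nonnegative and largest at $b$, and they vanish in the directions of the linear variables. The Taylor remainder on $C\cap Z$ is therefore at most $Lh^2/2\le\varepsilon/2$ in absolute value. Hence

$$G_r(z)-\varepsilon_r\le H_r(z)\le G_r(z)\qquad(z\in C\cap Z).\tag{10}$$

The difficulty is that $z^\varepsilon$ may lie far outside $C$, where (10) says nothing. We shall use the following consequence of (7), (9) and (10): if $B_\varepsilon\neq\emptyset$, then

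$$w\in C,\quad z^\varepsilon\le w,\quad z^\varepsilon_{\pi(r)}=w_{\pi(r)}\quad\Longrightarrow\quad H_r(w)\ge0.\tag{11}$$

### 4.1 The Local Linear Program

Solve

$$\lambda^*=\min\{\lambda\mid H_r(z)+\lambda\ge0\ (r\in\mathcal R),\ z\in C,\ \lambda\ge0\}.\tag{12}$$

Then let $y$ maximize $\sum_kz_k$ over

$$Y=\{z\in C\mid H_r(z)+\lambda^*\ge0\ (r\in\mathcal R)\}.\tag{13}$$

By (6), each $H_r$ is increasing in every coordinate except possibly its pivot. Thus $Y$ is closed under the componentwise maximum $\vee$, and $y$ is its greatest element (cf. Cottle and Veinott [4]).

**Lemma 1.** (i) *If $B_\varepsilon\ne\emptyset$ and $z^\varepsilon\le\bar z$, then $z^\varepsilon\le y$.*

(ii) *If $\lambda^*=0$, then $y$ represents a nonempty irreducible box.*

*Proof.* (i) The point $w=z^\varepsilon\vee y$ lies in $C$. Fix $r$. If $w_{\pi(r)}=y_{\pi(r)}$, then $H_r(w)\ge H_r(y)\ge-\lambda^*$. Otherwise $w_{\pi(r)}=z^\varepsilon_{\pi(r)}$, and $H_r(w)\ge0$ by (11). So $w\in Y$, whence $w\le y$.

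(ii) The inequalities $H_r(y)\ge0$ include $p\le q$. Together with $y\le\bar z$, this gives $y\in Z$. Then (10) gives $G_r(y)\ge0$ for all $r$. □

### 4.2 The Sliding Direction

If $y_k=\bar z_k-h_k$ for some $k$, Lemma 1 allows a face of the box to be moved by a full step. It remains to treat the case

$$\lambda^*>0,\qquad y_k>\bar z_k-h_k\quad\text{for all }k.\tag{14}$$

Let $\mu_r\ge0$ be optimal dual multipliers of the constraints $H_r+\lambda\ge0$ in (12). The pair $(y,\lambda^*)$ is optimal for (12), and by (14) no lower bound is active there. The optimality conditions give

$$\sum_r\mu_r=1,\qquad\sum_r\mu_r\nabla H_r\ge0,\qquad H_r(y)=-\lambda^*\ \text{ whenever }\mu_r>0.\tag{15}$$

Let $K=\{\pi(r)\mid\mu_r>0\}$ and define a square matrix by

$$A_{kl}=\sum_{r:\ \pi(r)=k}\mu_r\,\partial_lH_r\qquad(k,l\in K).$$

**Lemma 2.** *Assume (14).*

(i) *The following system has a solution $d\in\mathbb R^K$:*

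$$d\ge0,\qquad\sum_{k\in K}d_k=1,\qquad Ad\ge0.\tag{16}$$

(ii) *Extend any solution by zeros to $\mathbb R^{2n}$, and let $\bar t=\max\{t\mid y-td\in C\}$. If $B_\varepsilon\ne\emptyset$ and $z^\varepsilon\le\bar z$, then $z^\varepsilon\le y-\bar td$.*

*Proof.* (i) The off-diagonal entries of $A$ are nonnegative by (6), and its column sums are nonnegative by (15). The Perron–Frobenius theorem, applied to $A+cI$ for large $c$, gives $d\ge0$ with $\sum_k d_k=1$ and $Ad=\rho d$ for a real $\rho$. Then $\rho=\sum_k(Ad)_k\ge0$, so $Ad\ge0$.

(ii) By Lemma 1, $z^\varepsilon\le y$. Let $t\ge0$ be the largest number with $z^\varepsilon\le y-td$, and suppose $t<\bar t$. Then $w=y-td$ lies in $C$, and $w_k=z^\varepsilon_k$ for some $k$ with $d_k>0$. In particular $k\in K$. By (11), $H_r(w)\ge0$ for every $r$ with pivot $k$. However, (15) and (16) give

$$\sum_{r:\ \pi(r)=k}\mu_rH_r(w)=-\lambda^*\sum_{r:\ \pi(r)=k}\mu_r-t(Ad)_k<0,$$

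a contradiction. □

The first-contact argument in (ii) is a finite-dimensional version of the sliding method for elliptic equations [2].

## 5 A Complete Reduction Algorithm

The two lemmas lead to the following method for $(*)$.

**SLIDING ALGORITHM**

*Step 0.* Set $\bar z=(-a,b)$.

*Step 1.* Form $C$ and the functions $H_r$. Compute $\lambda^*$ and $\mu$ from (12), and $y$ from (13).

*Step 2.* If $\lambda^*=0$, stop and return the box represented by $y$.

*Step 3.* If (14) holds, solve (16) and replace $y$ by $y-\bar td$.

*Step 4.* For every $k$ with $y_k=\bar z_k-h_k$, replace $\bar z_k$ by $y_k$. If now $\bar z\notin Z$, stop and return the empty box. Otherwise go to Step 1.

**Proposition 2.** *For every system (Q) and every $\varepsilon>0$, the algorithm returns an irreducible box $B$ with*

$$X_\varepsilon\subset B_\varepsilon\subset B\subset B_0.$$

*It performs at most $1+2D\sqrt{L/\varepsilon}$ iterations. Each iteration solves at most three linear programs and takes time polynomial in the input length.*

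*Proof.* If $B_\varepsilon\neq\emptyset$, Lemmas 1 and 2 show that $z^\varepsilon\le\bar z\le(-a,b)$ holds throughout. In that case $\bar z$ stays in $Z$. Hence the empty box is returned only if $B_\varepsilon=\emptyset$. A box returned in Step 2 is irreducible and contains $B_\varepsilon$ by Lemma 1, and it lies in $B_0$ by Proposition 1.

Every execution of Step 4 lowers some $\bar z_k$ by $h_k$. If this coordinate belongs to a linear variable $x_i$, then $h_k>b_i-a_i$ and the algorithm stops. So every iteration except the last decreases the total width of the nonlinear variables by at least $h$ and leaves it nonnegative. There are at most $\lfloor D/h\rfloor\le2D\sqrt{L/\varepsilon}$ such iterations.

Finally, $h$ can be chosen of polynomial length. Each $\bar z_k$ is bounded and differs from its initial value by an integer multiple of $h_k$. The data of the linear programs therefore have polynomial length, uniformly over the iterations. □

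**Remark 2.** No margin is imposed on the linear constraints, so linear equations are allowed. If all constraints are linear, one iteration computes $B_0$ exactly, in agreement with [1].

**Remark 3.** To keep every feasible point, first relax the nonlinear constraints by $\varepsilon$. The output then contains $B_0$ and is irreducible for the relaxed system. This also covers nonlinear equations.

## 6 Hardness of Complete Reduction

We now construct problems in which a bound passes through the truth assignments of a formula in order and stops near the first satisfying one. For monotone maps given by Boolean circuits, this idea appears in Etessami, Papadimitriou, Rubinstein and Yannakakis [7]. Here it must be carried out without rounding, using linear inequalities and a single product.

Let $\Phi$ be a formula in conjunctive normal form with $\nu\ge1$ variables. We assume that it has at least one clause, that no clause is empty, and that no variable occurs twice in a clause. Put $N=2^\nu$ and $I=[N,2N]$. An integer *satisfies* $\Phi$ if its $\nu$ lowest binary digits do.

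### 6.1 Averaging Schemes

An *averaging scheme* is a sequence of functions on $I$ of the form

$$\varphi_0(t)=t^2,\qquad\varphi_k(t)=\min_{e\in E_k}\Bigl\{\sum_{l<k}\alpha_{el}\varphi_l(t)+\beta_et+\kappa_e\Bigr\}\quad(k=1,\dots,s).\tag{17}$$

The sets $E_k$ are finite, the coefficients are rational, $\alpha_{el}\ge0$, and $\sum_l\alpha_{el}=1$. Maxima and differences of earlier functions are not allowed.

**Lemma 3.** *From $\Phi$ one can construct in polynomial time an averaging scheme, with $\kappa_e\le6N^2$ and $|\varphi_k|\le N^2$ on $I$ for $k\ge1$, such that:*

(i) *$\varphi_s(t)\ge1/(2\nu)$ if $t\in I$ is an integer satisfying $\Phi$;*

(ii) *$\varphi_s(t)\le0$ if $t\in I$ is within distance $1/2$ of an integer not satisfying $\Phi$.*

*Proof.* We first generate the periodic functions

$$S_{M,c}(t)=\operatorname{dist}(t,\ c+M/2+M\mathbb Z)^2-M^2/4 .$$

If $t\equiv c+\rho\pmod M$ with $0\le\rho\le M$, then $S_{M,c}(t)=\rho(\rho-M)$. These two descriptions give

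$$S_{M,c}=\tfrac12(S_{2M,c}+S_{2M,c+M})+M^2/2,\tag{18}$$

$$S_{M,c+M/2}=\min\{S_{2M,c},\ S_{2M,c+M}\}+3M^2/4.\tag{19}$$

On $I$, each $S_{N,c}$ is the minimum of at most three functions $(t-c')^2-N^2/4$ with $c'\in[N/2,5N/2]$. It therefore has the form (17) with $\kappa_e\le6N^2$. For any integer $c$, identities (18) and (19) then generate all the pairs

$$(S_{M,c},\ S_{M,c+M/2}),\qquad M=N,N/2,\dots,1,$$

in $O(\nu)$ steps.

Next we show how to subtract these functions. Write $R=S_{1,0}$, which equals $S_{1,c}$ for every integer $c$. Dividing (18) by $M$ and telescoping gives, for $M$ a power of two,

$$R-\frac{S_{M,c}}M=\sum_{P=1,2,4,\dots,M/2}\frac{S_{2P,c+P}}{2P}+\frac{M-1}2 .\tag{20}$$

The weights in this sum are positive and add up to $1-1/M$.

Now consider a literal in the binary digit of place value $M/2$. It is true exactly at the integers congruent to $c+1,\dots,c+M/2$ modulo $M$, where $c=M/2-1$ for a positive literal and $c=-1$ for a negative one. Let $\tau$ be the piecewise linear interpolation of its values $0,1$ at the integers. Then

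$$\tau=\frac12+\frac{S_{M,c+1}+S_{M,c+M/2}-S_{M,c}-S_{M,c+M/2+1}}{2M}.\tag{21}$$

Indeed, the quadratic terms on the right cancel, and the slope of $S_{M,c}/(2M)$ jumps by $-1$ at the points of $c+M\mathbb Z$. So both sides are continuous, periodic and piecewise linear, with the same jumps of slope. Both have mean $1/2$, which proves (21).

Put $\Lambda=\tau/2+R$. By (21),

$$\Lambda=\frac14+\frac{S_{M,c+1}+S_{M,c+M/2}}{4M}+\frac14\Bigl(R-\frac{S_{M,c}}M\Bigr)+\frac14\Bigl(R-\frac{S_{M,c+M/2+1}}M\Bigr)+\frac R2 .$$

After substituting (20), the constant term is $M/4$. The weights are nonnegative and add up to

$$\frac1{2M}+\frac12\Bigl(1-\frac1M\Bigr)+\frac12=1.$$

Hence $\Lambda$ can be appended to the scheme.

At an integer, $\Lambda$ equals $1/2$ if the literal is true and $0$ if it is false. If $t$ is at distance $\rho\le1/2$ from an integer where the literal is false, then

$$\Lambda(t)\le\rho/2-\rho(1-\rho)\le0 .$$

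Finally, average the functions $\Lambda$ over the literals of each clause, and let $\varphi_s$ be the minimum of these averages. Properties (i) and (ii) follow. The stated bounds hold because $M\le N$, $|S_{M,c}|\le N^2/4$ and $|\Lambda|\le1/2$. □

**Remark 4.** Recursions that double the number of pieces at each step are known from Yarotsky's approximation of the square [18] and from the monotone circuits of Hrubeš and Yehudayoff [10]. Identities (18) and (19) are of this kind. Identity (20) is what allows binary digits to be extracted with positive weights only.

### 6.2 A Problem with One Product

Take the scheme of Lemma 3 and set

$$\theta=\frac1{4\nu},\qquad\varepsilon=\frac{\theta}{2(s+3)N^2}=\frac1{8\nu(s+3)4^\nu}.\tag{22}$$

The variables are $x_1\in[0,2]$, $x_2\in[1/2,1]$ and $w_k\in[0,10k]$ for $k=1,\dots,s$. With the abbreviations

$$\xi_0=x_1,\qquad\xi_k=w_k-6k(2-x_2)\quad(k\ge1),$$

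consider the system

$$x_1x_2\le1,\tag{23}$$

$$\xi_k\le\sum_{l<k}\alpha_{el}\xi_l+\frac{\beta_e}N+\frac{\kappa_e}{N^2}x_2\qquad(k=1,\dots,s,\ e\in E_k),\tag{24}$$

$$\xi_s\ge\frac\theta{N^2}x_2.\tag{25}$$

This is a system (Q) with $f=x_1x_2$ and $\gamma=1$. In each linear constraint, $u_j$ collects the positive terms and $v_j$ the negative ones.

**Lemma 4.** (i) *Suppose a nonempty irreducible box has lower bound $p_2$ for $x_2$. Then every integer within distance $1/2$ of $N/p_2$ satisfies $\Phi$.*

(ii) *If an integer $t\in I$ satisfies $\Phi$, then $X_\varepsilon$ contains a point with $x_2=N/t$. This point is computable in polynomial time.*

*Proof.* For $x_2=N/t$, put $\psi_k=\varphi_k(t)/(Nt)$. Then (17) becomes

$$\psi_0=\frac1{x_2},\qquad\psi_k=\min_{e\in E_k}\Bigl\{\sum_{l<k}\alpha_{el}\psi_l+\frac{\beta_e}N+\frac{\kappa_e}{N^2}x_2\Bigr\}.\tag{26}$$

(i) In the original variables, (24) reads

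$$w_k+c_ex_2\le\alpha_{e0}x_1+\sum_{1\le l<k}\alpha_{el}w_l+\text{const},\qquad c_e=6k-6\sum_{l<k}l\alpha_{el}-\frac{\kappa_e}{N^2}\ge0,$$

and (25) reads $w_s+(6s-\theta/N^2)x_2\ge12s$.

Consider the corner of the box at which $x_2$ is at its lower bound and every other variable is at its upper bound. It satisfies (23) by condition (4) for $x_1$. It satisfies (24) by condition (4) for $w_k$, and (25) by condition (3) for $x_2$.

At this corner, with $t=N/p_2$, we have $\xi_0\le\psi_0$. Induction using (24) and (26) gives $\xi_k\le\psi_k$ for all $k$. Then (25) gives $\varphi_s(t)\ge\theta>0$, and Lemma 3(ii) applies.

(ii) Set $x_2=N/t$ and $\xi_k=\psi_k-(k+2)\varepsilon$ for $k=0,\dots,s$. Since $1\le\psi_0\le2$, $|\psi_k|\le1$ for $k\ge1$, and $(s+2)\varepsilon\le1$, the resulting point lies in the initial box.

The slack in (23) is $2\varepsilon x_2\ge\varepsilon$. The slack in (24) is at least $(k+2)\varepsilon-(k+1)\varepsilon=\varepsilon$, because the weights add up to one. By Lemma 3(i), $\varphi_s(t)\ge2\theta$. The slack in (25) is therefore

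$$\frac{\varphi_s(t)-\theta}{Nt}-(s+2)\varepsilon\ge\frac\theta{2N^2}-(s+2)\varepsilon=\varepsilon.\qquad\square$$

SETH [11] implies that, for every $\delta>0$, satisfiability of formulas in conjunctive normal form cannot be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the length of the formula. We use only this consequence.

**Proposition 3.** *Consider the systems (Q) with $f=x_1x_2$, $\gamma=1$, $x_1\in[0,2]$, $x_2\in[1/2,1]$, and all other constraints linear. For these systems $D=5/2$ and $L=2$.*

(i) *Deciding whether the limit box is nonempty is NP-complete.*

(ii) *Computing the lower bound of $x_2$ in the limit box within $1/10$ is NP-hard, even when a feasible point is given.*

(iii) *Assume SETH and let $0<\delta<1/2$. No algorithm finds a complete $\varepsilon$-reduction, for all $0<\varepsilon\le1$, in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length.*

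*Proof.* (i) By Proposition 1 and Lemma 4, the limit box of (23)–(25) is nonempty exactly when $\Phi$ is satisfiable. This proves hardness.

For membership in NP, note that the nonlinear conditions in (3) and (4) involve only $p_1,p_2,q_1,q_2$. The remaining conditions define a rational polytope in $Z$. Apply Carathéodory's theorem to its projection onto these four coordinates. If a nonempty irreducible box exists, then some convex combination of five vertices of the polytope represents one. These vertices have polynomial length and serve as the certificate. The existence of suitable weights is a system of inequalities of degree at most two in five unknowns, which is decidable in polynomial time [15].

(ii) Given a formula $\Phi_0$ with at least two variables, add a highest digit $U$ and a lowest digit $V$. Let $\Phi$ consist of the clause $V$, the clauses $\neg U\vee\Gamma$ for the clauses $\Gamma$ of $\Phi_0$, and the clauses $U\vee\neg W$ for the variables $W$ of $\Phi_0$.

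The integer $N+1$ satisfies $\Phi$ and supplies a feasible point. Other satisfying integers in $I$ exist exactly when $\Phi_0$ is satisfiable, and they are at least $3N/2$. By Lemma 4, the limit box has $p_2\le2/3$ in the satisfiable case. Otherwise $p_2\ge N/(N+3/2)>9/10$, since $N\ge16$. An approximation within $1/10$ separates the two cases.

(iii) By Lemma 4, any complete $\varepsilon$-reduction of (23)–(25) is nonempty exactly when $\Phi$ is satisfiable. By (22), the supposed algorithm would decide this in time $2^{(1-2\delta)\nu}$ times a polynomial, contradicting SETH. □

## 7 Extension

**I.** The count of linear programs in Proposition 2 uses only (6) and (10). It therefore holds for twice continuously differentiable $u_j,v_j$ with nonnegative partial derivatives, provided $L$ bounds $\sum_{k,l}(\max|\partial_k\partial_lu_j|+\max|\partial_k\partial_lv_j|)$ for every $j$, the maxima being over $[a,b]$. This includes the signomial problems of [16] when $a>0$.

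**II.** Without smoothness, the optimal exponent under SETH is $1$. Suppose $u_j,v_j$ are increasing and each $G_r$ is $\ell$-Lipschitz in the maximum norm.

For the upper bound, let $G_r(\bar z)<0$, and let $z=(-x,x)\le\bar z$ with $x\in X_\varepsilon$. By (7), replacing the pivot coordinate of $\bar z$ by that of $z$ raises $G_r$ to at least $\varepsilon$. This coordinate can therefore be lowered by $\varepsilon/\ell$ without losing any point of $X_\varepsilon$. So $(*)$ is solved in at most $1+\ell\|b-a\|_1/\varepsilon$ steps.

For the lower bound, we allow $u_j$ to be a maximum of affine increasing functions. For $x\in[0,1]$, put

$$\sigma_1=x-\tfrac12,\qquad\sigma_{k+1}=|\sigma_k|-2^{-k-1},\qquad r_k^\pm=1+x\pm\sigma_k .$$

Then $r_1^+=2x+\frac12$, $r_1^-=\frac32$, and

$$r^+_{k+1}=\max\{r_k^+,r_k^-\}-2^{-k-1},\qquad r^-_{k+1}=\min\{r_k^+,r_k^-\}+2^{-k-1}.$$

Associate $r_k^+$ and $r_k^-$ with the two literals of the $k$-th variable of $\Phi$. Take the maximum in each clause, and then the minimum over the clauses.

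Number these $s$ functions in order of definition. For each, introduce a variable $w_k\in[0,3]$ bounded above by its defining expression in $x$ and the earlier variables, a minimum giving several constraints. Add the constraint $1+x+2^{-\nu-2}\le w_s$.

By (4), the upper corner of a nonempty irreducible box satisfies all these constraints. At that corner every clause has a literal with $\pm\sigma_k>0$, so $\Phi$ is satisfiable.

Conversely, let $e\in\{\pm1\}^\nu$ be a satisfying assignment. Define $\sigma_\nu=e_\nu2^{-\nu-1}$, then $\sigma_k=e_k(\sigma_{k+1}+2^{-k-1})$, and finally $x=\sigma_1+\frac12$. By downward induction,

$$2^{-\nu-1}\le e_k\sigma_k\le2^{-k}-2^{-\nu-1}.$$

Take $\varepsilon=2^{-\nu-2}/(s+1)$, and give $w_k$ the value of its function minus $k\varepsilon$. This is a point of $X_\varepsilon$. As in Proposition 3, SETH now excludes running time $\varepsilon^{-1+\delta}$ times a polynomial.

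**III.** Suppose the nonlinear constraints are tightened by a common amount $\omega$, drawn uniformly from $[0,\eta]$. Then emptiness of the limit box $B_\omega$ can be decided exactly, with probability one, using an expected number $O(1+D\sqrt{L/\eta})$ of linear programs.

For $k=0,1,\dots$, take $\varepsilon=\eta4^{-k}$ and run the algorithm on the systems shifted by $\omega$ and by $\omega-\varepsilon$. A nonempty first output proves $B_\omega\ne\emptyset$. An empty second output proves $B_\omega=\emptyset$. If neither occurs, then $B_{\omega+\varepsilon}=\emptyset\ne B_{\omega-\varepsilon}$. Since the limit box decreases with the shift, this has probability at most $2\cdot4^{-k}$. Round $k$ uses $O(1+2^kD\sqrt{L/\eta})$ linear programs, and summation gives the bound.

## 8 Illustrative Examples

The first example shows why Step 3 is needed. The second compares iteration counts, and the third displays the smallest case of Lemma 3.

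**Example 1.** Consider $x_2\ge x_1$ and $x_1\ge x_2+\eta$ on $[0,1]^2$, with $0<\eta<1$, $f=0$ and $\gamma=1$. Step 1 gives $\lambda^*=\eta/2$ and

$$p=(\eta/2,\ 0),\qquad q=(1,\ 1-\eta/2).$$

For small $\eta$, the box has hardly changed. One optimal dual solution puts weight $1/2$ on each of $q_2-q_1\ge0$ and $q_1-q_2-\eta\ge0$. It gives

$$A=\frac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad d=(1/2,\ 1/2).$$

Step 3 lowers both upper bounds together, and the first iteration ends with the empty box.

**Example 2.** For system (5), $D=2$ and $L=4$. With $\varepsilon=10^{-8}$ we may take $h=5\cdot10^{-5}$, so the algorithm stops within $40\,001$ iterations. Repeated reduction still has a nonempty box after $5\cdot10^7$ rounds. These are proved counts rather than timings, and an iteration costs more than a round.

**Example 3.** Let $\nu=1$ and let $\Phi$ require the last digit to be $1$. On $I=[2,4]$, Lemma 3 gives

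$$\varphi_s(t)=\tfrac34\min\{(t-2)^2,(t-4)^2\}+\tfrac14(t-3)^2-\tfrac14 .$$

This function equals $1/2$ at the satisfying integer $3$. It is nonpositive on $[2,5/2]\cup[7/2,4]$.

## 9 Conclusion

A single product makes the limit of valid reduction NP-hard to compute. If only solutions with margin $\varepsilon$ must be kept, an exactly irreducible box can nevertheless be found with $O(1+D\sqrt{L/\varepsilon})$ linear programs, for every polynomial system of the form (Q). Under SETH the exponent $1/2$ is optimal, and it rises to $1$ when maxima are admitted among the increasing functions. The exact complexity of the limit for an unbounded number of nonlinear variables, and the practical performance of the algorithm, are not determined here. Related domain reduction rules, which use all constraints simultaneously, are studied in [9] and are also outside the scope of these results.

## References

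[1] P. Belotti, S. Cafieri, J. Lee and L. Liberti, Feasibility-based bounds tightening via fixed points, in *Combinatorial Optimization and Applications*, Lecture Notes in Comput. Sci. 6508, Springer, 2010, pp. 65–76.

[2] H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method, *Bol. Soc. Brasil. Mat.* 22 (1991) 1–37.

[3] L. Bordeaux, G. Katsirelos, N. Narodytska and M.Y. Vardi, The complexity of integer bound propagation, *J. Artificial Intelligence Res.* 40 (2011) 657–676.

[4] R.W. Cottle and A.F. Veinott, Jr., Polyhedral sets having a least element, *Math. Program.* 3 (1972) 238–249.

[5] E. Davis, Constraint propagation with interval labels, *Artificial Intelligence* 32 (1987) 281–331.

[6] J. Esparza, T. Gawlitza, S. Kiefer and H. Seidl, Approximative methods for monotone systems of min-max-polynomial equations, in *Automata, Languages and Programming*, Lecture Notes in Comput. Sci. 5125, Springer, 2008, pp. 698–710.

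[7] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, in *11th Innovations in Theoretical Computer Science Conference*, LIPIcs 151, 2020.

[8] K. Etessami and M. Yannakakis, Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations, *J. ACM* 56 (2009), Article 1.

[9] A.M. Gleixner, T. Berthold, B. Müller and S. Weltge, Three enhancements for optimization-based bound tightening, *J. Global Optim.* 67 (2017) 731–757.

[10] P. Hrubeš and A. Yehudayoff, Shadows of Newton polytopes, in *36th Computational Complexity Conference*, LIPIcs 200, 2021.

[11] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001) 367–375.

[12] O. Lhomme, Consistency techniques for numeric CSPs, in *Proceedings of IJCAI-93*, 1993, pp. 232–238.

[13] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996) 113–119.

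[14] P.M. Pardalos and S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* 1 (1991) 15–22.

[15] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992) 255–299.

[16] H. Tuy, Polynomial optimization: a robust approach, *Pacific J. Optim.* 1 (2005) 357–373.

[17] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992) 279–311.

[18] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks* 94 (2017) 103–114.
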